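\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Randomization tests for subspace dimension\\ under minimal moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bootstrap tests of \citet{NOT} for the dimension of a signal subspace first resample the observations and then randomize their estimated noise parts. We ask what happens if the first step is left out, and we find exactly how many moments the resulting tests need. In principal component analysis (PCA), the test has the correct limiting level for every subspherical distribution with a moment of order $8/3$, and no smaller order is enough. In fourth order blind identification (FOBI) the sharp order is $2$, although the statistic is built from fourth moments. Here the signal may be serially dependent, and a one-dimensional signal needs no moments at all. The existing asymptotic and bootstrap FOBI tests behave very differently. For independent $t_\nu$ signals with $2<\nu<4$, their limiting probability of rejecting the true dimension tends to one as the number of signals grows.
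\end{abstract}

\section{Introduction}

Linear dimension reduction splits a random vector $x\in\R^p$ into a $q$-variate signal and a $(p-q)$-variate noise. The dimension $q$ is usually unknown and is inferred from the eigenvalues of a moment matrix. We consider two unsupervised methods of this kind.

(i) In principal component analysis (PCA) the noise is spherical, and the $p-q$ smallest eigenvalues of the covariance matrix coincide.

(ii) In fourth order blind identification (FOBI) the noise is Gaussian, and $p-q$ eigenvalues of the standardized fourth moment matrix equal $p+2$.

\citet{NOT} gave asymptotic and bootstrap tests for $q$ in both problems. Their bootstrap samples are made in two steps. The data are resampled with replacement, and the estimated noise is then rotated at random or replaced by new Gaussian noise. The second step imposes the null hypothesis. Our question is whether the first step is needed, and how heavy the tails may be without it. If the noise subspace were known, the second step alone would give an exact test for any tails. The question is therefore about the cost of estimating that subspace.

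In PCA, the usual limit theory for covariance based tests assumes normality or four moments, see \citet{EatonTyler}, \citet{Schott} and \citet{NOT}. The last paper avoids moments by using a robust scatter matrix, but its theory then requires ellipticity. We show that rotation alone works in the whole subspherical model under a moment of order $8/3$, and that this order is sharp (Theorems~\ref{T:pca} and~\ref{T:pcaex}).

For FOBI \citep{Cardoso}, the standard asymptotic theory uses eight moments, see \citet{Miettinen} and \citet{NOT}. The dimension tests are also studied by \citet{NOTV}, and \citet{RN} state the limiting null distribution under four moments. We show that below four moments the asymptotic test and both bootstrap tests can have limiting level arbitrarily close to one (Theorem~\ref{T:fail}). Without the resampling step two moments are enough, and this order is again sharp (Theorems~\ref{T:fobi} and~\ref{T:fobiex}). Estimation of heavy-tailed independent components by other methods is treated by \citet{ChenBickel} and \citet{Anderson}.

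The randomization devices themselves are not new. For rotation tests and for conditional tests of symmetry see \citet{Langsrud} and \citet{ZhuNeuhaus}. \citet{Jin} and \citet{Zhao} test for dimension by combining estimated signals with simulated Gaussian noise. For the sample mean, it is well known that resampling fails under infinite variance \citep{Athreya,Knight}, whereas permutations and sign changes can still work \citep{LePage,Cavaliere}. What is new here is the effect of the estimated subspace. Under light tails it is negligible \citep[Lemmas 1 and 2]{NOT}. Under heavy tails it can be as large as the fluctuations of the test statistic, or larger.

Section~\ref{S:pre} collects the tools. Sections~\ref{S:pca} and~\ref{S:fobi} treat PCA and FOBI, and each ends with an example showing sharpness. The proofs are in the Appendix.

We use the following notation. Throughout $r=p-q$, and limits are taken as $n\to\infty$ with $p$ fixed unless stated otherwise. Dependence on $n$ is mostly suppressed. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For symmetric matrices, $\le$ is the Loewner order and $|C|=(C^2)^{1/2}$.

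\section{Randomization tests}\label{S:pre}

Let $T_k$ be a statistic for the hypothesis $H_{0k}:q=k$, computed from a data matrix $X\in\R^{n\times p}$. Let $T_k^*$ be its value at a randomized data matrix, and put
\[
\hat p_k=\PP(T_k^*\ge T_k\mid X).
\]
In practice $\hat p_k$ is evaluated by simulation.

\begin{definition}
The test is asymptotically exact if $\hat p_q$ converges in distribution to the uniform law on $(0,1)$. It is consistent if $\hat p_k\to_P0$ for all $k<q$.
\end{definition}

If both properties hold, the bottom-up estimate $\hat q=\min\{k:\hat p_k>\alpha\}$ satisfies $\PP(\hat q<q)\to0$ and $\PP(\hat q=q)\to1-\alpha$. We prove exactness with a version of the classical argument of \citet{Hoeffding}.

\begin{lemma}\label{L:exact}
Suppose that, for some nonrandom strictly increasing functions $f_n$,
\[
f_n(T_q)=Y_n+o_P(1)\quad\mbox{and}\quad f_n(T_q^*)=Y_n^*+o_P(1),
\]
where $Y_n^*$ is independent of $X$ and distributed as $Y_n$. If $(Y_n)$ is tight and none of its subsequential limit laws has an atom, then the test is asymptotically exact.
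\end{lemma}

The absence of atoms is the delicate requirement. One extreme observation can make $T_q$ almost constant on its own scale. The approximations must then be accurate on the much smaller scale of its fluctuations.

Limit laws are found from the following standard fact. Let $\zeta_1,\zeta_2,\ldots$ be iid centered random vectors with finite variance, and let $w_{ni}$ be constants with $\sum_iw_{ni}^2\to c<\infty$. Along a subsequence, the weights ordered by decreasing absolute value converge to some $\beta_1,\beta_2,\ldots$, and
\begin{equation}\label{E:sum}
\sum_iw_{ni}\zeta_i\to_d\beta_0\zeta_0+\sum_{l\ge1}\beta_l\zeta_l,\qquad\sum_{l\ge0}\beta_l^2=c.
\end{equation}
Here $\zeta_0$ is an independent centered normal vector with the covariance matrix of $\zeta_1$. To see this, set aside a slowly growing number of the largest weights and apply Lindeberg's theorem to the rest.

Both examples use a random variable $\xi_a$, $a>0$, defined as follows. Put $R_l=n_l^a\log n_l$, where the integers $n_l\ge3^l$ increase so fast that $R_{l-1}\le\log\log n_l$. Let $\xi_a=R_l$ with probability $1/n_l$, and $\xi_a=1$ otherwise. Then $\E\xi_a^s<\infty$ for all $s<1/a$. For a sample of size $n=n_l$, let $\mathcal A_n$ be the event that one value equals $R_l$ and all others are at most $R_{l-1}$. Then $\PP(\mathcal A_n)\to1/e$.

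\section{Testing for subspace dimension in PCA}\label{S:pca}

\subsection{The model, null hypothesis and test statistic}

The rows $x_i$ of $X$ are iid copies of a subspherical vector $x$ with finite second moments. This means that, after a shift and an orthogonal change of coordinates, $x=(x_{(1)}',x_{(2)}')'$ is centered and its law is unchanged by orthogonal transformations of $x_{(2)}\in\R^r$. We assume that $q\ge1$, $r\ge2$ and
\[
\mathrm{Cov}(x)=\diag(D_1,dI_r),\qquad D_1>dI_q,\quad d>0.
\]
The signal $x_{(1)}$ and the radius $\|x_{(2)}\|$ may depend on each other in any way. The statistic $T_k$ is the variance, with divisor $p-k$, of the $p-k$ smallest eigenvalues of the sample covariance matrix $\widehat S$.

\subsection{A randomization test for dimension}

The following is strategy PCA-II of \citet{NOT} without its resampling step.

\medskip\noindent{\bf Randomization strategy PCA-R:}
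{\it\begin{enumerate}
\item Compute the centered principal component scores of $X$.
\item Keep the first $k$ scores of each observation. Multiply the vector of its last $p-k$ scores by a Haar distributed orthogonal matrix, independently for each observation.
\item Compute $T_k^*$ from the resulting matrix.
\end{enumerate}}

Write the noise part of $x_i$ as $\sqrt{nw_i}\,\theta_i$. The directions $\theta_i$ are iid uniform on the unit sphere and independent of the signals and the $w_i$. Put
\[
m=\max_i\|x_i\|^2/n\qquad\mbox{and}\qquad\delta^2=\sum_iw_i^2-\max_iw_i^2 .
\]

\begin{theorem}\label{T:pca}
The test PCA-R is consistent. It is asymptotically exact if $m^2/\delta\to_P0$. This condition holds whenever $\E\|x\|^{8/3}<\infty$. It also holds for elliptical $t_\nu$ distributions with any $\nu>2$.
\end{theorem}

\subsection{An example}

\begin{theorem}\label{T:pcaex}
Let $q\ge1$ and $r\ge2$. Let $x=\xi_{3/8}\,\diag(2I_q,I_r)\,\omega$, where $\omega$ is uniform on the unit sphere of $\R^p$ and independent of $\xi_{3/8}$. Then $x$ is elliptical and has all moments of order below $8/3$, but PCA-R satisfies
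\[
\limsup_{n\to\infty}\PP(\hat p_q\le\alpha)\ge1/e\qquad\mbox{for every }\alpha>0.
\]
\end{theorem}

The exponent has a simple origin. An observation of length $R$ pulls the estimated signal subspace towards itself, which lowers $\sqrt{T_q}$ by an amount of order $R^4/n^2$. In the rotated sample the loss is three times as large. The difference exceeds the fluctuations of order $n^{-1/2}$ once $R$ is much larger than $n^{3/8}$.

\section{Testing for subspace dimension in FOBI}\label{S:fobi}

\subsection{The model, null hypothesis and test statistic}

Let $1\le q<p$ and
\[
X=(Z,G)A'+1_nb',
\]
where $A$ is nonsingular. The noise $G\in\R^{n\times r}$ has iid $N_r(0,I_r)$ rows $g_i$ and is independent of the signal $Z\in\R^{n\times q}$. Let $\hat x_i$ be the observations standardized by the sample mean and covariance matrix (divisor $n$), and let
\[
\widehat R=\frac1n\sum_i\|\hat x_i\|^2\hat x_i\hat x_i'.
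\]
The statistic $T_k$ is the mean of the $p-k$ smallest squared eigenvalues of $\widehat R-(p+2)I_p$. It does not depend on $A$ or $b$.

The rows $z_i$ of $Z$ come from a stationary ergodic sequence. Their common law, that of a vector $z$, satisfies one of the following assumptions.

\begin{itemize}
\item[(A)] $\E z=0$ and $\mathrm{Cov}(z)=I_q$. The quadratic form $a\mapsto\E[\|z\|^2(a'z)^2]$, restricted to the subspace $\mathcal F$ on which it is finite, does not have the eigenvalue $q+2$.
\item[(B)] $q=1$ and $\E z^2=\infty$.
\end{itemize}

Under four moments, (A) is the usual identifiability condition for FOBI. For independent components it says that $\E(e_j'z)^4\ne3$ for each coordinate vector $e_j$, with the value $\infty$ allowed. For $q=1$, (A) and (B) together cover, up to location and scale, every nondegenerate law whose kurtosis is not $3$.

\subsection{Asymptotic and bootstrap tests for dimension}

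We argue conditionally on the signal. Let the columns of $U\in\R^{n\times q}$ be an orthonormal basis for the span of the centered columns of $Z$. The rows $u_i$ of $U$ give the leverages $h_i=\|u_i\|^2$. Put
\[
H=\diag(h_1,\ldots,h_n),\qquad\tau=\|H\|_F,\qquad C=nU'HU-(q+2)I_q .
\]
Thus $C$ is the excess kurtosis matrix of the signal, and $q/\sqrt n\le\tau\le\sqrt q$. Let $\gamma$ be the smallest eigenvalue of $|C|$, and define
\[
L=\sqrt n\,C^{-1}U'H,\quad B=H-L'CL,\quad\mu=q-\tr B,\quad\delta=\|B\|_F+n^{-1/2}.
\]
As in PCA, $\delta$ is the scale on which $\sqrt{T_q}$ fluctuates.

\begin{definition}
A nonrandom sequence of signals is regular if
\[
\liminf\gamma>0,\qquad\tau/\gamma\to0,\qquad\|L\|^2=O(\delta),\qquad\tau\|L\|^2=o(\delta).
\]
\end{definition}

\begin{lemma}\label{L:reg}
Under (A) or (B), the sequence of signals is almost surely regular. Under (A), also $\tau\to0$ almost surely.
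\end{lemma}

Let $B^\circ=B-n^{-1}(\tr B)I_n$ and $\psi(g)=(\|g\|^2-r-4)gg'-(\|g\|^2-r-2)I_r$, and put
\[
\Xi(U,G)=G'B^\circ G+\frac1n\sum_i\psi(g_i)-\mu I_r .
\]

\begin{lemma}\label{L:exp}
For a regular sequence of signals, $\sqrt{rT_q}=\|\Xi(U,G)\|_F+o_P(\delta)$.
\end{lemma}

The matrix $L'CL$ and its trace $\mu$ are the effect of estimating the subspace. They are negligible when no single leverage is comparable with $\tau$.

The asymptotic test of \citet{NOT} compares $nrT_q$ with the law of
\[
2\hat\sigma_1\chi^2_{(r-1)(r+2)/2}+(2\hat\sigma_1+4r)\chi^2_1,\qquad\hat\sigma_1=\tr\widehat R-p^2+8,
\]
where the two chi squared variables are independent. Their bootstrap tests resample the estimated signal, componentwise (FOBI-I) or by rows (FOBI-II), and append new Gaussian noise.

\begin{theorem}\label{T:fail}\
\begin{itemize}
\item[(i)] Under (A), the asymptotic test has the correct limiting level if $\max_ih_i/\tau\to_P0$, and in particular if $\E\|z\|^4<\infty$.
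\item[(ii)] Fix $r\ge1$, $2<\nu<4$ and $0<\alpha<1$. Let the entries of $Z$ be iid standardized $t_\nu$ variables. For the asymptotic test, for FOBI-I and for FOBI-II,
\[
\lim_{q\to\infty}\ \liminf_{n\to\infty}\ \PP(\mbox{the true $H_{0q}$ is rejected at level $\alpha$})=1.
\]
\end{itemize}
\end{theorem}

In (ii) the shift $\mu$ dominates the statistic. The asymptotic test ignores it, and resampling underestimates it by a constant factor.

\subsection{A randomization test for dimension}

\noindent{\bf Randomization strategy FOBI-R:}
{\it\begin{enumerate}
\item Let $\widehat Z\in\R^{n\times k}$ contain the scores of the $\hat x_i$ on the $k$ eigenvectors of $\widehat R$ whose eigenvalues are farthest from $p+2$.
\item Draw $G^*\in\R^{n\times(p-k)}$ with iid $N(0,1)$ entries.
\item Compute $T_k^*$ from $(\widehat Z,G^*)$.
\end{enumerate}}

For $k=q$, let $\widehat U,\widehat B,\hat\mu,\ldots$ be the quantities above computed from $\widehat Z$ in place of $Z$. The key fact is that they reproduce $B$ and $\mu$ on the scale $\delta$, even when $\delta$ is much smaller than $\mu$.

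\begin{lemma}\label{L:stab}
For a regular sequence of signals,
\[
\|\widehat B-B\|_F+|\hat\mu-\mu|=o_P(\delta).
\]
Moreover $\hat\tau/\tau\to_P1$, $\hat\gamma\ge(1-o_P(1))\gamma$ and $\|\widehat L\|\le\|L\|+o_P(\delta^{1/2})$.
\end{lemma}

\begin{theorem}\label{T:fobi}
The test FOBI-R is asymptotically exact for every regular sequence of signals. Under (A) or (B), it is asymptotically exact and consistent.
\end{theorem}

This covers every model in Theorem~\ref{T:fail}(ii). The first statement also allows nonrandom signals, such as images.

\subsection{An example}

With more than one signal component, second moments cannot be dispensed with.

\begin{theorem}\label{T:fobiex}
Let $p=3$ and $q=2$, and let the $z_i$ be iid with independent components. Let the first component be $\xi_{1/2}$ with a random sign. Let the second be bounded, with mean $0$, variance $1$ and fourth moment $4$. Then all moments of order below $2$ are finite, but FOBI-R is not asymptotically exact.
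\end{theorem}

In this example FOBI itself mistakes the second signal for the noise.

\section{Final remarks}

Leaving out the resampling step simplifies both tests, and they are then valid under moments of order $8/3$ in PCA and $2$ in FOBI. The method based on fourth moments thus needs fewer moments than the method based on second moments. The third method of \citet{NOT}, sliced inverse regression, was not considered because its limit theorem already needs only two moments.

Both orders are sharp as moment assumptions. Particular laws with heavier tails may still be covered, as the $t_\nu$ case of Theorem~\ref{T:pca} and assumption (B) show. All results are limits in $n$ for fixed $p$. We give no rates of convergence and no finite sample comparison, and Theorem~\ref{T:fail}(ii) does not say how large $q$ must be for a given distortion.

\section{Appendix}

We use repeatedly that convergence in probability can be made almost sure along subsequences. A result for nonrandom arrays therefore applies, conditionally, to random arrays that satisfy its assumptions in probability.

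\subsection{Proofs for Section~\ref{S:pre}}

{\bf Proof of Lemma~\ref{L:exact}.}
Take a subsequence along which $Y_n$ converges to a law with distribution function $F$. Since $F$ is continuous, $\PP(f_n(T_q^*)\ge t\mid X)\to1-F(t)$ in probability, uniformly in $t$. Hence $\hat p_q=1-F(Y_n)+o_P(1)$, which has a uniform limit. \qed

\subsection{Proofs for Section~\ref{S:pca}}

We use the following perturbation bounds \citep{EatonTyler,DavisKahan}. Let $S$ be a symmetric block matrix with $\lambda_{\min}(S_{11})-\lambda_{\max}(S_{22})\ge c>0$. Its $r$ smallest eigenvalues differ from those of $S_{22}$ by at most $\|S_{21}\|^2/c$. Their eigenprojection differs from $\diag(0,I_r)$ by $O(\|S_{21}\|/c)$.

\medskip\noindent{\bf Proof of Theorem~\ref{T:pca}.}
Condition on the signals and the $w_i$, and put $t_i=\|x_i\|^2/n$. By the strong law we may assume that $m\to0$, $\sum t_i=O(1)$, $\sum w_i\to rd$, $\widehat S_{11}\to D_1$, and that the signal mean tends to $0$. Then $\sum t_i^2\to0$. By the Cauchy--Schwarz inequality, $\delta\ge(rd-o(1))n^{-1/2}$.

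If $\E\|x\|^{8/3}<\infty$, then $\max\|x_i\|=o(n^{3/8})$ almost surely, so $m^2=o(n^{-1/2})=o(\delta)$. In the $t_\nu$ case, $m$ and the second largest $w_i$ both have exact order $n^{2/\nu-1}$ in probability, so again $m^2/\delta\to_P0$. From now on assume $m^2=o(\delta)$.

{\it The statistic.} Treating the largest $w_i$ separately gives
\begin{equation}\label{E:wt}
\sum w_it_i\le m^2+\delta\Big(\sum t_i^2\Big)^{1/2}=o(\delta).
\end{equation}
The noise mean is $O_P(n^{-1/2})$. The uncentered version of $\widehat S_{21}$ has expected squared Frobenius norm at most $\sum w_it_i$. Hence $\eta=\|\widehat S_{21}\|$ satisfies $\eta^2=o_P(\delta)$. Also $\widehat S_{22}=\sum w_i\theta_i\theta_i'+O_P(1/n)\to_PdI_r$. With $\Theta_i=\theta_i\theta_i'-I_r/r$, we obtain
\begin{equation}\label{E:pcaexp}
\sqrt{rT_q}=\Big\|\sum w_i\Theta_i\Big\|_F+o_P(\delta).
\end{equation}

{\it The rotated sample.} Let $\sqrt{n\hat w_i}$ be the length of the estimated noise part of $x_i-\bar x$. The bound for the eigenprojection gives, uniformly in $i$,
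\[
|\hat w_i^{1/2}-w_i^{1/2}|\le O_P(\eta)\,t_i^{1/2}+n^{-1/2}\|\bar x\|.
\]
Together with \eqref{E:wt}, this yields
\[
\Big(\sum(\hat w_i-w_i)^2\Big)^{1/2}=O_P\Big(\eta\Big(\sum w_it_i\Big)^{1/2}+\eta^2\Big)+o_P(n^{-1/2})=o_P(\delta).
\]
Given $X$, the rotated sample has the same structure as the original one, with weights $\hat w_i$ and new uniform directions $\theta_i^*$. Its values of $m$ and $\delta$ are at most $4m$ and equal to $(1+o_P(1))\delta$, respectively. Thus \eqref{E:pcaexp} applies to it. As the $\Theta_i^*$ are independent and centered, $\hat w_i$ may then be replaced by $w_i$, so that
\[
\sqrt{rT_q^*}=\Big\|\sum w_i\Theta_i^*\Big\|_F+o_P(\delta).
\]

{\it Absence of atoms.} Let $w_j$ be the largest weight. Put $c_r=\|\Theta_j\|_F=(1-1/r)^{1/2}$ and $Y_n=(\|\sum w_i\Theta_i\|_F-c_rw_j)/\delta$. Along a subsequence, $w_j/\delta\to b\in[0,\infty]$, and $\sum_{i\ne j}w_i\Theta_i/\delta$ has a limit $\Theta$ of the form \eqref{E:sum} with $c=1$. The matrix $\Theta$ has trace zero. It is almost surely nonzero, since it has an independent summand without atoms.

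If $b=0$, then $\Theta$ is normal and $Y_n\to_d\|\Theta\|_F$. Otherwise the limit of $Y_n$ is
\[
\big(b^2c_r^2+2b\,\theta'\Theta\theta+\|\Theta\|_F^2\big)^{1/2}-bc_r\quad(b<\infty)
\qquad\mbox{or}\qquad\theta'\Theta\theta/c_r\quad(b=\infty),
\]
with $\theta$ uniform and independent of $\Theta$. Given $\Theta$, the form $\theta'\Theta\theta$ is nonconstant on the sphere, so its law has no atoms. Lemma~\ref{L:exact} now gives exactness.

{\it Consistency.} For $k<q$, $T_k$ has a positive limit. The covariance matrix of the rotated scores is $\diag(\hat d_1,\ldots,\hat d_k,\bar dI_{p-k})+O_P((\sum t_i^2)^{1/2})$. Here $\hat d_1\ge\cdots\ge\hat d_p$ are the eigenvalues of $\widehat S$, and $\bar d$ is the mean of the last $p-k$ of them. Hence $T_k^*\to_P0$. This part does not use $m^2=o(\delta)$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{T:pcaex}.}
Take $n=n_l$ and condition on $\mathcal A_n$. Write the extreme observation as $\sqrt n\,y$, with $y=(y_1',y_2')'$, and put $\epsilon=R_l^2/n$. Then $\epsilon^2=n^{-1/2}\log^4n$, and the law of $y/\sqrt\epsilon$ does not depend on $n$. The other observations are iid, elliptical and $O(\log\log n)$. Therefore
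\[
\widehat S=D+yy'+o_P(\epsilon^2),\qquad D=\diag(4d_nI_q,d_nI_r),\quad d_n\to d.
\]
The matrix $D+yy'$ has the eigenvalue $d_n$ on the $(r-1)$-dimensional space of noise vectors orthogonal to $y$. Its remaining small eigenvalue $d_n+t$ solves
\[
1+\frac{\|y_1\|^2}{3d_n-t}-\frac{\|y_2\|^2}{t}=0.
\]
With $\kappa=\|y_1\|^2/(3d)$ this gives $t=\|y_2\|^2(1-\kappa)+o(\epsilon^2)$, and hence
\begin{equation}\label{E:shrink}
\sqrt{rT_q}=c_r\|y_2\|^2(1-\kappa)+o_P(\epsilon^2).
\end{equation}
The corresponding eigenvector is proportional to $(D-(d_n+t)I)^{-1}y$. The squared length of the projection of $y$ on it is
\[
\Big(\frac{\|y_2\|^2}{t^2}+\frac{\|y_1\|^2}{(3d_n-t)^2}\Big)^{-1}=\|y_2\|^2(1-2\kappa)+o(\epsilon^2).
\]
Up to $o_P(\epsilon^2)$, this is the squared length of the estimated noise part of $y-\bar x/\sqrt n$. Its estimated signal part has squared length $\|y_1\|^2+o_P(\epsilon)$.

After rotation, the other observations contribute $\diag(D_1^*,d^*I_r)+o_P(\epsilon^2)$ to the covariance matrix, where $D_1^*\to_P4dI_q$ and $d^*\to_Pd$. The calculation leading to \eqref{E:shrink} applies again and gives
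\[
\sqrt{rT_q^*}=c_r\|y_2\|^2(1-3\kappa)+o_P(\epsilon^2).
\]
Since $\|y_2\|^2\kappa/\epsilon^2$ is positive with a fixed law, $\PP(T_q^*\ge T_q\mid\mathcal A_n)\to0$. Thus $\hat p_q\to_P0$ given $\mathcal A_n$. \qed

\subsection{Proofs for Section~\ref{S:fobi}}

Write $c=q+2$. Let $\mathcal O$ index the $q$ largest leverages, and let $H_0$ be $H$ with these entries set to zero. Since $H-B$ has rank at most $q$, the Eckart--Young theorem gives
\begin{equation}\label{E:EY}
\|H_0\|_F\le\|B\|_F\le\delta.
\end{equation}
Completing the square shows that, for $v\in\R^n$ and $a\in\R^q$,
\begin{equation}\label{E:square}
\|H^{1/2}(v-\sqrt nUa)\|^2-c\|a\|^2=v'Bv+(a-Lv)'C(a-Lv).
\end{equation}
If $\liminf\gamma>0$, then $\|\sqrt nH^{1/2}U|C|^{-1/2}\|^2\le1+c/\gamma=O(1)$. It follows that $\||C|^{1/2}L\|^2=O(\max h_i)$, and therefore
\begin{equation}\label{E:basic}
\|L'CL\|_F+|\mu|=O(\max h_i),\qquad\delta=O(\tau),\qquad\|L\|^2=O(\tau/\gamma).
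\end{equation}

\medskip\noindent{\bf Proof of Lemma~\ref{L:reg}.}
Assume (A), and take $\sqrt nu_i=S^{-1/2}(z_i-\bar z)$, where $S$ is the sample covariance matrix of $Z$. Almost surely $S\to I_q$, $\bar z\to0$ and $\max\|z_i\|^2/n\to0$. Hence $\tau^2\le q\max h_i\to0$.

Let $\kappa_1\le\cdots\le\kappa_q$ be the eigenvalues of the form in (A), completed by the value $\infty$. We claim that the $j$th smallest eigenvalues of $nU'HU$ and of $nU'H_0U$ both tend to $\kappa_j$.

For $a\in\mathcal F$, the form $nU'HU$ at $S^{1/2}a$ equals
\[
(1+o(1))\,\frac1n\sum\|z_i-\bar z\|^2(a'z_i-a'\bar z)^2 .
\]
After expansion in $\bar z$, every term is the average of an integrable function of $z_i$. The limit is therefore $\E[\|z\|^2(a'z)^2]$, and the Courant--Fischer theorem gives the upper bound.

For each $M$, the matrix $nU'H_0U$ dominates a matrix converging to $\E[\|z\|^2zz';\|z\|\le M]$. Suppose that the $j$th eigenvalue of this limit is at most $t<\infty$ for all $M$. By compactness of the Grassmannian, there is then one $j$-dimensional subspace on which all these increasing forms are at most $t\|a\|^2$. Thus $\kappa_j\le t$. This gives the lower bound and proves the claim.

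Consequently there is an $\varepsilon>0$ such that, for large $n$, neither matrix has an eigenvalue within $2\varepsilon$ of $c$, and both have the same number of eigenvalues above $c$. In particular $\gamma\ge2\varepsilon$. It remains to show that $\|L\|^2=O(\delta)$.

Let $B_\varepsilon$ be defined as $B$, with $c+\varepsilon$ in place of $c$. Then
\begin{equation}\label{E:Beps}
B-B_\varepsilon=\varepsilon\,nHU\,[C(C-\varepsilon I)]^{-1}U'H\ge\tfrac23\varepsilon L'L.
\end{equation}
Let $\mathcal P$ be spanned by the eigenvectors of $nU'H_0U$ with eigenvalues above $c$. The form $C-\varepsilon I$ is positive definite on $\mathcal P$. By counting dimensions, it is negative definite on the complement of $\mathcal P$ that is orthogonal for this form.

Fix a unit vector $v$ and use \eqref{E:square} with $c+\varepsilon$. Choose $a$ as the $\mathcal P$-component of the stationary point, so that the last term of \eqref{E:square} is nonpositive. With $s=\|\sqrt nH_0^{1/2}Ua\|$ and $\vartheta=(c+\varepsilon)/(c+2\varepsilon)$, we get
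\[
v'B_\varepsilon v\ge\|H_0^{1/2}(v-\sqrt nUa)\|^2-\vartheta s^2
\ge(1-\vartheta)s^2-2s\|H_0\|^{1/2}\ge-\frac{\|H_0\|}{1-\vartheta}.
\]
Now \eqref{E:EY} and \eqref{E:Beps} give $\|L\|^2=O(\delta)$.

Assume (B). Then $C=n\tau^2-3$, and the sample variance tends to infinity. Choose $M$ such that $\varepsilon=\PP(|z|>M)$ is small. On the set of indices with $|z_i|\le M$, the numbers $\sqrt nu_i$ differ from each other by $o(1)$. Since $\sum u_i=0$, the sum of the $u_i$ over this set is at most $\sqrt{(\varepsilon+o(1))n}$ in absolute value. The leverages in this set therefore add up to at most $\varepsilon/(1-\varepsilon)+o(1)<1/2$. The Cauchy--Schwarz inequality for the other leverages gives $\liminf n\tau^2\ge1/(4\varepsilon)$.

Hence $n\tau^2\to\infty$ and $\gamma/(n\tau^2)\to1$. By \eqref{E:basic}, both $\tau/\gamma$ and $\|L\|^2$ are $O(1/(n\tau))=o(n^{-1/2})$. This implies regularity. \qed

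\medskip\noindent{\bf Proof of Lemma~\ref{L:exp}.}
Let $\bar U=(n^{-1/2}1_n,U)$, with rows $\bar u_i$, and put
\[
\widetilde G=G-\bar U\bar U'G,\qquad M=(\widetilde G'\widetilde G/n)^{-1/2},\qquad V=n^{-1/2}\widetilde GM.
\]
Then $\bar U'G=O_P(1)$, so the rows satisfy $\tilde g_i=g_i+O_P(1)\bar u_i$ with a factor not depending on $i$. Also $M^2=I_r-W+O_P(1/n)$, where $W=G'G/n-I_r$. Let $l_i$ be the squared length of the $i$th row of $V$, and let $K=\diag(l_1,\ldots,l_n)$. The matrix $\widehat R-(p+2)I_p$ is orthogonally similar to
\[
\Delta=n(U,V)'(H+K)(U,V)-(p+2)I_p .
\]

{\it Terms containing $K$.} For any sequence of signals,
\begin{equation}\label{E:K}
\begin{gathered}
F:=nU'KU-rI_q=O_P(\tau),\qquad J:=nU'KV=O_P(n^{-1/2}),\\
nV'KV=(r+2)I_r+\frac1n\sum\psi(g_i)+O_P(1/n).
\end{gathered}
\end{equation}
For $F$, the sum $\sum(\|g_i\|^2-r)u_iu_i'$ has variance $O(\tau^2)$. Replacing $g_i$ by $M\tilde g_i$ changes it by $O_P(\sum h_i\|\bar u_i\|+n^{-1/2})=O_P(\tau)$.

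For $J$, let $f$ be a cubic monomial. Then $\sum u_if(g_i)$ is centered and $O_P(1)$. Replacing $g_i$ by $\tilde g_i$ changes it by $O_P(\sum\|u_i\|\|\bar u_i\|)=O_P(1)$.

For the last claim, let $f$ be a quartic monomial. Its gradient is odd, so Taylor's formula gives in the same way $\sum(f(\tilde g_i)-f(g_i))=O_P(1)$. For fixed $M$ and standard normal $g$, we have $\E[\|Mg\|^2Mgg'M]=(\tr M^2)M^2+2M^4$. Multiplication by $M$ therefore adds $-(r+4)W-(\tr W)I_r+O_P(1/n)$, which proves \eqref{E:K}.

{\it The leading matrix.} Put $P=I_n-\sqrt nUL$, so that $B=HP=P'H$. By \eqref{E:square} and regularity,
\begin{equation}\label{E:HP}
\|H^{1/2}P\|^2\le\|B\|+c\|L\|^2=O(\delta).
\end{equation}
As $\|H^{1/2}1_n\|^2=q$, this gives $n^{-1/2}\|B1_n\|=O((\delta/n)^{1/2})=o(\delta)$. A direct calculation gives $BU=-cn^{-1/2}L'$, which is $o(\delta)$ by \eqref{E:basic}. Since $\tr B=O(1)$, we conclude that $\|B^\circ\bar U\|=o(\delta)$.

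Moreover $G'B^\circ G=O_P(\delta)$, because $\tr B^\circ=0$. Using $V'V=I_r$ we obtain
\[
nV'BV-qI_r=G'B^\circ G-\mu I_r+o_P(\delta).
\]
Let $E_0=\sqrt nLV$, which is $O_P(\|L\|)$. The blocks of $\Delta$ then satisfy
\[
\Delta_{11}=C+F,\qquad\Delta_{12}=CE_0+J,\qquad\Delta_{22}-E_0'CE_0=\Xi+o_P(\delta),
\]
where $\Xi=\Xi(U,G)=O_P(\tau)$.

{\it Eigenvalues.} Fix a large constant $t$ and let $|\lambda|\le t\tau$. Put $F_\lambda=F-\lambda I_q$ and $J_\lambda=J-F_\lambda E_0$. Since $\tau/\gamma\to0$, with probability tending to one $C+F_\lambda$ has the inertia of $C$ and an inverse of norm at most $2/\gamma$. Its Schur complement in $\Delta-\lambda I_p$ is
\[
\Delta_{22}-\lambda I_r-E_0'(C+F_\lambda)E_0-E_0'J_\lambda-J_\lambda'E_0-J_\lambda'(C+F_\lambda)^{-1}J_\lambda .
\]
Uniformly in $\lambda$, this differs from $\Xi-\lambda I_r$ by
\[
o_P(\delta)+O_P(\tau\|L\|^2+n^{-1/2}\|L\|+n^{-1})=o_P(\delta).
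\]
The number of eigenvalues of $\Delta$ below $\lambda$ is the number of negative eigenvalues of $C$ plus that of the Schur complement. On the event $\|\Xi\|\le t\tau/2$, it follows that exactly $r$ eigenvalues of $\Delta$ lie in $[-t\tau,t\tau]$, and that they are within $o_P(\delta)$ of those of $\Xi$. Letting $t\to\infty$ proves the lemma.

For later use, note that a corresponding unit eigenvector $(a',y')'$ has $a=-(E_0+(C+F_\lambda)^{-1}J_\lambda)y$. These $r$ eigenvectors therefore span a graph $\{a=-Ey\}$, with
\begin{equation}\label{E:eta}
\eta:=\|E\|=O_P(\|L\|+n^{-1/2})=o_P(1).
\end{equation}
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{T:fail}.}
(i) By \eqref{E:basic},
\[
\Xi=\sum(h_i-q/n)(g_ig_i'-I_r)+\frac1n\sum\psi(g_i)+o_P(\tau).
\]
The entries of $\psi$ are sums of Hermite polynomials of total degree four. They are thus uncorrelated with all polynomials of degree at most two. The off-diagonal entries have variance $2r+8$. The diagonal entries have variance $2(2r+8)+4$ and covariances $4$.

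Put $\sigma_1=n\tau^2-q^2+2r+8$, which has exact order $n\tau^2$. By Lindeberg's theorem, $n\|\Xi\|_F^2/\sigma_1$ has the same subsequential limits as $2\chi^2_{(r-1)(r+2)/2}+(2+4r/\sigma_1)\chi_1^2$. Since $\tr\widehat R=n\sum(h_i+l_i)^2$, \eqref{E:K} gives $\hat\sigma_1=\sigma_1+o_P(1)$. This proves the first claim. Four moments give $\max h_i=o(n^{-1/2})=o(\tau)$ almost surely.

(ii) Put $\beta=\nu/2\in(1,2)$. Choose $a_n$ with $n\PP(|z_{11}|>a_n)=1$, and let $\epsilon_n=a_n^2/n$. Then $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$. We use two standard facts on regular variation \citep{Resnick}. First, the point sets $\{z_{ij}^2/a_n^2:i\le n\}$, $j\le q$, converge to independent Poisson processes $\{\pi_{jl}:l\ge1\}$ with intensity $\beta t^{-\beta-1}dt$ on $(0,\infty)$. Second, for $s>\nu$,
\[
\lim_{\varepsilon\to0}\limsup_n\,n\E\big[|z_{11}/a_n|^s;\,|z_{11}|\le\varepsilon a_n\big]=0.
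\]
With probability tending to one, the entries exceeding $\varepsilon a_n$ in absolute value lie in different rows. Also $\sqrt nu_i=(I_q+o_P(1))z_i+o_P(1)$, with error terms not depending on $i$. Hence, jointly for $s=1,2$,
\begin{equation}\label{E:ppp}
\epsilon_n^{-s-1}U'H^sU\to_d\diag\Big(\sum_l\pi_{1l}^{s+1},\ldots,\sum_l\pi_{ql}^{s+1}\Big).
\end{equation}
Now $\tau^2=\tr U'HU$ and $\mu=\tr(nC^{-1}U'H^2U)$, so that
\[
\frac{\tau^2}{\epsilon_n^2}\to_d\sum_{j,l}\pi_{jl}^2,\qquad
\frac{\mu}{\epsilon_n}\to_d\sum_{j=1}^qQ_j,\qquad
Q_j=\frac{\sum_l\pi_{jl}^3}{\sum_l\pi_{jl}^2}.
\]
By scaling, the first limit is distributed as $q^{2/\beta}\sum_l\pi_{1l}^2$, which is $o_P(q^2)$ as $q\to\infty$. The $Q_j$ are iid and positive. They are integrable, since $Q_j\le\max_l\pi_{jl}$ and $\beta>1$.

We have $B=H^{1/2}(I_n-\Pi)H^{1/2}$, where the nonzero eigenvalues of $\Pi$ are those of $I_q+cC^{-1}$. With probability tending to one they lie in $[1,2]$, and then $\|B\|_F\le\tau$. On this event, $\E(\|G'B^\circ G\|_F^2\mid Z)\le r(r+1)\tau^2$, with a constant free of $q$. Lemma~\ref{L:exp} and the law of large numbers now give
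\begin{equation}\label{E:lln}
\sqrt{T_q}/(q\epsilon_n)\to\E Q_1\quad\mbox{in probability, as $n\to\infty$ and then $q\to\infty$.}
\end{equation}
Since $\hat\sigma_1=(1+o_P(1))n\tau^2$, the critical value of the asymptotic test for $\sqrt{T_q}$ is $(c_{r,\alpha}+o_P(1))\tau$, with $c_{r,\alpha}$ free of $q$. This is negligible on the scale $q\epsilon_n$, which settles the asymptotic test.

Next consider the bootstrap. The limit in \eqref{E:ppp} has distinct diagonal entries. By this and \eqref{E:eta}, the rows of the estimated signal are $(I_q+o_P(1))z_i+o_P(1)g_i+o_P(1)$, up to the order and signs of the components. Resampling multiplicities have mean one, and any fixed number of them converge to independent Poisson(1) variables. The error terms and the small entries therefore stay negligible after resampling. The resampled mean and covariance matrix tend to $0$ and $I_q$, and large entries still lie in different rows.

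For both strategies, \eqref{E:ppp} thus holds for the resampled signal with $N_{jl}\pi_{jl}^{s+1}$ in place of $\pi_{jl}^{s+1}$, where the $N_{jl}$ are iid copies of $N\sim\mathrm{Poisson}(1)$. For that signal, $\gamma\to_P\infty$, and $\tau/\gamma$ and $\|L\|^2$ are $O_P(1/(n\epsilon_n))=o_P(n^{-1/2})$. So Lemma~\ref{L:exp} applies, and \eqref{E:lln} holds for $T_q^*$ with the limit $\E Q^*$, where
\[
Q^*=\sum_lN_{1l}\pi_{1l}^3\Big/\sum_lN_{1l}\pi_{1l}^2 .
\]
Put $\rho=\E N^{\beta/2}$. The nonzero points $N_{1l}^{1/2}\pi_{1l}$ form a Poisson process distributed as $\{\rho^{1/\beta}\pi_{1l}\}$. Their marks are iid and independent of these points, with probabilities $i^{\beta/2}\PP(N=i)/\rho$, $i\ge1$. Hence
\[
\frac{\E Q^*}{\E Q_1}=\frac{\E N^{(\beta-1)/2}}{(\E N^{\beta/2})^{(\beta-1)/\beta}}<1
\]
by the strict Jensen inequality. Therefore $\E\hat p_q=\PP(T_q^*\ge T_q)\to0$ in the iterated limit. \qed

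\medskip\noindent{\bf Proof of Lemma~\ref{L:stab}.}
By \eqref{E:eta} we may take $\widehat U=\widetilde U\Gamma$, where $\widetilde U=U+VE'$ and $\Gamma=(I_q+EE')^{-1/2}$. Then
\begin{equation}\label{E:lev}
|\hat h_i^{1/2}-h_i^{1/2}|\le\eta^2h_i^{1/2}+\eta\,l_i^{1/2},
\end{equation}
and hence $|\hat h_i-h_i|\le O_P(\eta)(h_i+l_i)$. By \eqref{E:K}, $n\sum l_i^2$ and $n\sum h_il_i$ are $O_P(1)$. In particular $\|K\|_F=O_P(\delta)$ and $\hat\tau/\tau\to_P1$.

For $v\in\R^n$ and $b\in\R^q$, put
\[
a=Lv+b,\qquad\mathcal N^2=\delta\|v\|^2+b'|C|b,\qquad y=H^{1/2}(v-\sqrt nUa).
\]
By \eqref{E:HP} and regularity, $\|y\|+\|a\|=O(\mathcal N)$ uniformly in $v$ and $b$. By \eqref{E:lev}, the vector $\hat y=\widehat H^{1/2}(v-\sqrt n\widetilde Ua)$ satisfies
\[
\|\hat y-y\|\le\eta^2\|y\|+\eta\|K\|^{1/2}\|v\|
+\eta\sqrt n\big(\|K^{1/2}U\|_F+\|\widehat H^{1/2}V\|_F\big)\|a\|=O_P(\eta)\mathcal N.
\]
Together with \eqref{E:square}, this gives
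\[
\|\hat y\|^2-c\|\widetilde Ua\|^2=v'Bv+b'Cb+O_P(\eta)\mathcal N^2 .
\]
The left side is the form \eqref{E:square} for $\widehat U$, evaluated at $(v,\Gamma^{-1}a)$. In the variables $\delta^{1/2}v$ and $|C|^{1/2}b$, its matrix is thus
\[
\diag\big(B/\delta,\ C|C|^{-1}\big)+O_P(\eta)
\]
in spectral norm. The block $C|C|^{-1}$ is orthogonal. Inverting the perturbed block gives $\hat\gamma\ge(1-o_P(1))\gamma$. The stationary point in $b$ and the stationary value give
\[
\|\Gamma\widehat L-L\|=O_P(\eta\delta^{1/2})\qquad\mbox{and}\qquad\|\widehat B-B\|=O_P(\eta\delta).
\]
The first of these bounds implies the claim for $\widehat L$.

Let $D_0$ be $\widehat H-H$ with the entries in $\mathcal O$ set to zero. By \eqref{E:EY} and \eqref{E:lev}, $\|D_0\|_F=O_P(\eta\delta)$. The matrix $\widehat B-B-D_0$ has rank at most $3q$ and spectral norm $O_P(\eta\delta)$. Its Frobenius norm and trace are therefore $o_P(\delta)$. This proves the claim for $\widehat B$, and it leaves $\tr D_0$ to be bounded.

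Since $\sum\hat h_i=\sum h_i=q$, we have $\tr D_0=-\sum_{i\in\mathcal O}(\hat h_i-h_i)$. For these $q$ nonrandom indices, $l_i=O_P(1/n)$. By \eqref{E:lev}, \eqref{E:eta} and regularity,
\[
\tr D_0=O_P(\eta^2\tau+\eta n^{-1/2})=o_P(\delta).
\]
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{T:fobi}.}
By Lemma~\ref{L:stab}, the estimated signal is regular in probability and $\hat\delta/\delta\to_P1$. Apply Lemma~\ref{L:exp} given $X$, and then Lemma~\ref{L:stab} again. This gives
\[
\sqrt{rT_q^*}=\|\Xi(\widehat U,G^*)\|_F+o_P(\delta)=\|\Xi(U,G^*)\|_F+o_P(\delta).
\]
We use Lemma~\ref{L:exact} with $Y_n=(\|\Xi(U,G)\|_F-\sqrt r|\mu|)/\delta$. It remains to find the limit laws of $Y_n$.

{\it Asymptotic independence.} By \eqref{E:EY}, $B^\circ$ is the sum of a diagonal matrix and a matrix of rank at most $2q$, both of Frobenius norm $O(\delta)$. Diagonalize the second one. Then $G'B^\circ G/\delta$ is a quadratic function, with bounded coefficients, of a sum $\sum\zeta_i$ of fixed dimension. Here $\zeta_i$ is a centered polynomial in $g_i$ of degree at most two, and $s_i^2=\E\|\zeta_i\|^2$ satisfies $\sum s_i^2=O(1)$.

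Since $\zeta_i$ and $\psi(g_i)$ are uncorrelated, Taylor's formula shows that the joint characteristic function of $\zeta_i$ and $n^{-1/2}\psi(g_i)$ differs from the product of the marginal ones by $O(s_i^2n^{-1/2}+s_in^{-1})$. These errors add up to $O(n^{-1/2})$. Thus $G'B^\circ G/\delta$ and $n^{-1/2}\sum\psi(g_i)$ are asymptotically independent.

{\it Absence of atoms.} Diagonalize $B^\circ$ and apply \eqref{E:sum}. Along a subsequence,
\[
(\Xi+\mu I_r)/\delta\to_d\Theta=\sum_{l\ge1}\beta_l(g_lg_l'-I_r)+\beta_0W_0+\beta'W_1 .
\]
The summands are independent, and $W_0,W_1$ are nondegenerate normal symmetric matrices. Some coefficient is nonzero, because $\|B^\circ\|_F+n^{-1/2}$ has exact order $\delta$.

We may assume that $\mu/\delta\to b\in[-\infty,\infty]$. The limit of $Y_n$ is then $\|\Theta-bI_r\|_F-\sqrt r|b|$ for finite $b$, and $\mp\tr\Theta/\sqrt r$ for $b=\pm\infty$. Condition on all summands but one with a nonzero coefficient. Both $\|\Theta-bI_r\|_F^2$ and $\tr\Theta$ are then nonconstant polynomials in a normal vector, so they have no atoms. This proves exactness. Under (A) or (B), condition on $Z$ and use Lemma~\ref{L:reg}.

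{\it Consistency.} For any sequence of signals, \eqref{E:K} and the bound $nU'HU\le c(|C|+I_q)$ give
\[
\Delta_{22}=O_P(\tau)\qquad\mbox{and}\qquad(|C|+I_q)^{-1/2}\Delta_{12}=O_P(\tau^{1/2}).
\]
Suppose that $\|(|C|+I_q)(C-\lambda I_q)^{-1}\|=O(1)$ and $\tau\|(C-\lambda I_q)^{-1}\|\to0$. Then $\Delta_{11}-\lambda I_q$ has the inertia of $C-\lambda I_q$ with probability tending to one, and its Schur complement is $-\lambda I_r+O_P(\tau)$.

Take $\lambda=\pm\gamma/2$. Counting as before shows that only $r$ eigenvalues of $\Delta$ lie in $[-\gamma/2,\gamma/2]$. Thus $T_k\ge\gamma^2/(4p)$ for $k<q$, with probability tending to one.

It remains to show that $T_k^*\to_P0$. For $k=0$ this is the law of large numbers, which settles (B). Under (A) and for $k\ge1$, the leverages of $\widehat Z$ are at most $h_i+l_i$, so its value of $\tau$ tends to zero. Given $\varepsilon>0$, choose $\lambda\in[\varepsilon,2\varepsilon]$ at distance at least $\varepsilon/(2k+2)$ from the absolute eigenvalues of its matrix $C$. Counting at $\pm\lambda$ shows that the randomized matrix $\Delta$ has at least $p-k$ eigenvalues in $[-\lambda,\lambda]$. Hence $\PP(T_k^*\le4\varepsilon^2)\to1$. \qed

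\medskip\noindent{\bf Proof of Theorem~\ref{T:fobiex}.}
Take $n=n_l$, condition on $\mathcal A_n$, and let $j$ be the extreme row. For $y\in\R^n$, put $\|y\|_*=(n\sum_{i\ne j}y_i^4)^{1/4}$. Let $y^{(1)},y^{(2)},y^{(3)}$ be the centered columns of $(Z,G)$, scaled to unit length. In probability:
\begin{itemize}
\item their Gram matrix tends to $I_3$;
\item their $j$th entries tend to $1,0,0$ in absolute value;
\item $\|y^{(1)}\|_*\to0$, while $\|y^{(2)}\|_*$ and $\|y^{(3)}\|_*$ are bounded.
\end{itemize}
Subtract multiples of $y^{(1)}$ to make the $j$th entries of the other two vectors zero. Then orthonormalize in the order $2,3,1$. This changes each vector by $o_P(1)$ in $\|\cdot\|_*$.

In the resulting basis, row $j$ contributes $(1+o_P(1))n$ to $\widehat R_{11}$ and nothing to the other entries. By H\"older's inequality and the law of large numbers, the remaining rows contribute $\diag(0,5,4)+o_P(1)$. Since $p+2=5$, we get $T_2\to_P0$. The estimated signal consists of the first and third basis vectors, up to coefficients that are $o_P(1)$.

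The randomized sample therefore has the same three properties, with $y^{(2)}$ replaced by a new Gaussian column. Its eigenvalues tend to $\infty,4,4$, so $T_2^*\to_P1$. Thus $\hat p_2\to_P1$ given $\mathcal A_n$. As $\PP(\mathcal A_n)\to1/e$, the limit law of $\hat p_2$ cannot be uniform. \qed

\end{document}
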